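# Free Gap Information from Differentially Private Combinatorial Selection, and Where It Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Wang, Zhang and Kifer showed that Noisy Max can release its winning margin, and Noisy Top-K its $k$ gaps, at no extra privacy cost. We determine how far these results extend when the $k$ selected queries must satisfy a constraint, such as forming a spanning tree or a matching. With Laplace noise of scale $b$, the selection costs $2k/b$. We show that the gap to the runner-up solution is free under **every** constraint, and that all $k$ gaps are free under one matroid constraint. Under two matroids, their worst-case cost is $\Theta(\Gamma(k))/b$, where $\Gamma(k)$ is the extremal size of a distance preserver and has order between $k^{4/3}$ and $k^{3/2}$. Under three matroids it is $k^{2-o(1)}/b$, and under arbitrary constraints it is $(1+o(1))k^2/b$.

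## 1. Introduction

A differentially private algorithm [1] has a limited privacy budget, so it matters whether its components release everything they have paid for. Ding et al. [2] found that Noisy Max and Noisy Top-K do not. These mechanisms add noise to $n$ queries and report which are largest. They can also report by how much each selected query won, with no change in the privacy guarantee.

Many selection tasks restrict which queries can be chosen together. The queries may be edge weights, for example, and the answer may have to be a tree or an assignment. The same mechanism still applies: add noise to each query and report the heaviest feasible set of $k$ queries. We ask whether its gaps are still free.

There are two natural versions of the question. The *runner-up gap* is the difference between the best and second-best noisy solutions. The *gap of a selected query* is the amount by which the noisy optimum falls if that query is forbidden. In an auction, the latter is the query owner's Vickrey–Clarke–Groves utility [3]. Without constraints, the $k$ query gaps carry the same information as the output of Noisy-Top-K-with-Gap [2].

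The two versions have different answers, shown in Table 1.

**Table 1: Worst-case privacy cost, multiplied by the noise scale $b$.**

| Constraint | Winner, with or without runner-up gap | Winner with all $k$ gaps |
|---|---|---|
| None [2] | $2k$ | $2k$ |
| One matroid | $2k$ | $2k$ |
| Two matroids | $2k$ | $\Theta(\Gamma(k))$, where $k^{4/3}\lesssim\Gamma(k)\lesssim k^{3/2}$ |
| Three matroids | $2k$ | $k^{2-o(1)}$ |
| Arbitrary | $2k$ | $(1+o(1))k^2$ |

Our contributions are the following.

- We prove that the runner-up gap is free for every family of feasible $k$-sets, although overlapping solutions share noise (Theorem 1).
- We extend Noisy-Top-K-with-Gap to all matroids (Theorem 2).
- We find the worst-case cost of all $k$ gaps, including its leading constant (Theorem 3).
- We show that the gaps are polynomially more expensive than the selection already for bipartite matching. Up to constants, finding their cost is equivalent to an extremal problem about shortest paths (Theorem 4).
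- We show that three matroids are almost as expensive as arbitrary constraints (Theorem 5).

Sections 2 and 3 cover related work and notation. Section 4 gives our proof templates. Section 5 contains the positive results and Section 6 their limits. Section 7 proves the lower-bound templates, and Section 8 concludes. Three combinatorial lemmas are proved in the Appendix.

## 2. Related Work

Free gaps were discovered for Sparse Vector by Wang et al. [4] and for Noisy Top-K by Ding et al. [2]. The extended version of the latter paper [5] adds a free gap for the exponential mechanism, and this is the closest result to Theorem 1. That mechanism corresponds to giving every solution its own independent noise. In our setting there is one noise variable per query, and the algorithm only needs an optimizer.

Adding noise once and then optimizing has been studied for top-$k$ selection [6], for paths and matchings under $\ell_1$ adjacency [7], and for spanning trees [8]. Huang and Kannan [9] protect auction payments by adding separate noise to them. We know of no earlier analysis of the cost of releasing the gaps of a constrained noisy instance.

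Our proofs borrow several ideas. Studying the optimum as a function of a single weight comes from the isolation lemma [10]. The lower bounds use packing [11] and the basic-solution argument of Beck and Fiala [12].

The bounds on $\Gamma$ are due to Coppersmith and Elkin [13], and Lemma 6 is a form of the independence lemma of Bodwin, Hoppenworth and Trabelsi [14]. Bodwin et al. [15] related replacement paths to distance preservers, which is a combinatorial precedent for Theorem 4. Lemma 7 is a variant of the Behrend and Ruzsa–Szemerédi constructions [16, 17, 18]. We prove the forms that we need.

## 3. Notation and Background

The vector $q\in\mathbb R^n$ holds the answers to $n$ queries of sensitivity 1. We call their indices *elements*. The noise vector $H$ has independent $\mathrm{Lap}(b)$ coordinates, and $x=q+H$. A public family $\mathcal F$ contains at least two $k$-element subsets of $[n]$, called *solutions*.

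**Table 2: Notation.**

| Symbol | Meaning |
|---|---|
| $x(A)$ | the weight $\sum_{e\in A}x_e$ |
| $S$ | the *winner*, the heaviest solution |
| $W_i$ | the *witness* of $i\in S$, the heaviest solution omitting $i$ |
| $g_i$ | the gap $x(S)-x(W_i)$, or $\infty$ if no solution omits $i$ |
| $\gamma$ | the runner-up gap, equal to $\min_{i\in S}g_i$ |

With probability one, $x$ is *generic*, meaning that its coordinates are linearly independent over $\mathbb Q$. The winner and witnesses are then unique.

We call $\mathcal F$ a *$d$-matroid family* if it consists of the $k$-sets that are independent in each of $d$ matroids. Spanning trees form a 1-matroid family. Perfect matchings of $K_{k,k}$ form a 2-matroid family.

### 3.1 Formal Privacy

**Definition 1 (Privacy Cost).** The cost of a mechanism $M$ is the least $\epsilon$ such that
$$\mathbb P(M(q)\in E)\le e^\epsilon\,\mathbb P(M(q+v)\in E)$$
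for all $q\in\mathbb R^n$, all $v\in[-1,1]^n$ and all events $E$.

This is the best pure differential privacy guarantee that holds for all lists of sensitivity-1 queries. Our mechanisms are unaffected by adding a constant to every query. Restricting to monotonic queries, where $v\in\pm[0,1]^n$, is therefore equivalent to doubling $b$. It halves every bound in this paper.

## 4. Alignments and Lower-Bound Certificates

Our upper bounds use a special case of the general randomness alignment theorem of [2].

**Lemma 1.** *Let $T$ be a volume-preserving bijection of $\mathbb R^n$ and let $A$ be a measurable set with $T(A)\subseteq A$. If $\|T(x)-x-v\|_1\le c$ on $A$, then $\mathbb P(q+H\in A)\le e^{c/b}\,\mathbb P(q+v+H\in A)$.*

*Proof.* The density of $q+H$ at $x$ is at most $e^{c/b}$ times the density of $q+v+H$ at $T(x)$. Integrate over $A$. ∎

Our lower bounds apply to the true privacy cost, whatever proof technique is used. We write $M(q,H)$ for the output when the noise is $H$.

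**Lemma 2.** *Fix $v\in[-1,1]^n$ and constants $\kappa$, $C$ and $p_0>0$. Suppose that for every integer $s\ge1$ there are an input $q$ and an event $E$ such that*

1. *$\mathbb P(M(q)\in E)\ge p_0$, and*
2. *$M(q+sv,H)\in E$ implies $\|H\|_1\ge\kappa s-C$.*

*Then $M$ has cost at least $\kappa/b$.*

**Example 1.** Suppose $\mathcal F$ has disjoint solutions $S$ and $S'$. At $q=0$, the solution $S$ wins with positive probability. At $s(\mathbf 1_{S'}-\mathbf 1_S)$, it can win only if $\|H\|_1\ge2ks$. Releasing the winner alone therefore costs at least $2k/b$.

Let $\epsilon_{\rm all}(\mathcal F)$ be the cost of releasing the winner and all its gaps. The next lemma bounds it from the behavior of the gaps near one point.

**Lemma 3.** *Let $S$ be the unique winner at $z$, and let $G=\sum_i\lambda_i g_i$ be a linear combination of its finite gaps. Suppose that $\|a\|_\infty\le1$ and*
$$G(z+y)\ge G(z)+\langle a,y\rangle$$
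*for all sufficiently small $y$. Then $\epsilon_{\rm all}(\mathcal F)\ge\|a\|_1/b$.*

Lemmas 2 and 3 are proved in Section 7. We mostly use the following consequence.

**Corollary 1.** *Suppose that at $z$ the winner $S$ is unique and $p$ of its elements have unique witnesses $W_1,\dots,W_p$. Let $Z$ be a set of elements such that the sets $D_j=(S\triangle W_j)\setminus Z$ are pairwise disjoint. Then*
$$b\,\epsilon_{\rm all}(\mathcal F)\ge\sum_j|D_j|-|Z|\max_j|D_j|.$$

*Proof.* Near $z$, the $j$th gap is $\langle a_j,x\rangle$ with $a_j=\mathbf 1_S-\mathbf 1_{W_j}$. Consider the polytope of all $\lambda\in[-1,1]^p$ for which $a=\sum_j\lambda_ja_j$ vanishes on $Z$. It contains $0$ and is cut from the cube by $|Z|$ equations. So it has a vertex at which all but at most $|Z|$ coordinates are $\pm1$.

At this vertex, disjointness gives $\|a\|_\infty\le1$ and $\|a\|_1=\sum_j|\lambda_j||D_j|$. Apply Lemma 3. ∎

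## 5. Extending Noisy Max

> **Algorithm 1: Noisy-Optimum-with-Gap**
>
> **Input:** query answers $q$, family $\mathcal F$, noise scale $b$.
>
> 1. Set $x_e\leftarrow q_e+\mathrm{Lap}(b)$ for each element $e$.
> 2. Let $S$ be the heaviest solution under $x$.
> 3. Compute $g_i$ for each $i\in S$, and let $\gamma=\min_i g_i$.
> 4. Return $(S,\gamma)$ in the *runner-up version*, or $(S,(g_i)_{i\in S})$ in the *all-gaps version*.

### 5.1 The Runner-Up Gap Is Always Free

The alignment in [2] moves each selected query by the change in the best losing value. Under constraints there is no single such value. Each rival solution replaces a different part of the winner, and the runner-up can change while the winner's elements are being moved. We handle this by dividing each rival's change equally among the elements it replaces, and then correcting one element at a time.

**Local alignment.** Fix $v\in[-1,1]^n$ and a solution, which we label $S=\{1,\dots,k\}$. For each solution $W\ne S$, let
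$$d_W(x)=x(S\setminus W)-x(W\setminus S),\qquad \gamma_S(x)=\min_{W\ne S}d_W(x).$$
Then $S$ is the unique winner exactly when $\gamma_S(x)>0$, and in that case $\gamma=\gamma_S(x)$.

**Lemma 4.** *There is a volume-preserving bijection $T$ with $\gamma_S\circ T=\gamma_S$ that adds $v_e$ to each coordinate $e\notin S$ and moves each coordinate in $S$ by at most 1.*

*Proof.* Let $\theta_W\in[-1,1]$ be the average of $v$ over $W\setminus S$. All solutions have the same size, so $v(W\setminus S)=\theta_W|S\setminus W|$. For $0\le t\le k$ define
$$\gamma^{(t)}(x)=\min_{W\ne S}\Big(d_W(x)-\theta_W\,\big|\{1,\dots,t\}\setminus W\big|\Big).$$
Then $\gamma^{(0)}=\gamma_S$ and $\gamma^{(k)}(x)=\gamma_S(x+\bar v)$, where $\bar v$ equals $v$ outside $S$ and is zero on $S$.

Fix $t\ge1$. If every solution contains $t$, let $T_t$ be the identity. Otherwise, split the minimum according to whether $W$ omits $t$. This gives
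$$\gamma^{(t-1)}(x)=\min(x_t+\alpha,\ \beta),\qquad \gamma^{(t)}(x)=\min(x_t+\alpha',\ \beta),$$
where $\alpha,\alpha',\beta$ depend only on the coordinates other than $x_t$, and $\beta$ may be $\infty$. The quantities $\alpha$ and $\alpha'$ are minima of corresponding terms that differ by $\theta_W$. Hence $|\alpha-\alpha'|\le1$.

Let $T_t$ add $\alpha-\alpha'$ to $x_t$ and fix the other coordinates. This is a bijection, and it preserves volume by Fubini's theorem. In both cases $\gamma^{(t)}\circ T_t=\gamma^{(t-1)}$. The map $T(x)=(T_k\circ\cdots\circ T_1)(x)+\bar v$ has the required properties. ∎

Each $T_t$ may read all the other coordinates, so $T$ need not be acyclic in the sense of [2].

**Alignment cost and privacy.**

**Theorem 1.** *For every family $\mathcal F$, the runner-up version of Algorithm 1 has cost at most $2k/b$. If $\mathcal F$ has two disjoint solutions, the cost is exactly $2k/b$, with or without the gap.*

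*Proof.* For the map of Lemma 4, $T(x)-x-v$ vanishes outside $S$ and has entries in $[-2,2]$ on $S$. Apply Lemma 1 to $\{x:\gamma_S(x)\in E\}$ for measurable $E\subseteq(0,\infty)$, and sum over $S$. Example 1 gives the lower bound. ∎

It matters that the released gap is the smallest one.

**Example 2.** Let $k\ge2$. Take disjoint sets $\{i\},A,B,C,C'$ with $|B|=k$ and $|A|=|C|=|C'|=k-1$. Let the solutions be $S=A\cup\{i\}$, $C\cup\{i\}$, $C'\cup\{i\}$ and $B$. Release the winner, together with $g_i$ if the winner contains $i$.

The event that $S$ wins and $g_i\le1$ has positive probability at $q=0$. On this event,
$$-1\le\big(x(A)-x(C)\big)+\big(x(A)-x(C')\big)-g_i=\langle a,x\rangle,$$
where $a=\mathbf 1_{A\cup B}-\mathbf 1_{C\cup C'\cup\{i\}}$. Lemma 2 with $v=-a$ gives cost at least $(4k-2)/b$. This one gap is as expensive as publishing all $4k-2$ noisy answers.

### 5.2 All Gaps Are Free for a Matroid

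**Theorem 2.** *If $\mathcal F$ is a 1-matroid family, then $\epsilon_{\rm all}(\mathcal F)\le2k/b$.*

*Proof.* The solutions are the bases of the matroid truncated to rank $k$. We use symmetric exchange [19]: for bases $S,W$ and $i\in S\setminus W$, there is $j\in W\setminus S$ such that $S-i+j$ and $W-j+i$ are both bases.

Fix $S$ and put $m_i(x)=\max\{x_j:j\notin S,\ S-i+j\in\mathcal F\}$. If $S$ is the unique winner, then $x_i>m_i(x)$ for all $i\in S$. Conversely, if these inequalities hold, symmetric exchange improves every other base, so $S$ is the unique winner.

When $S$ wins and $W$ omits $i$, the inequality $x(W-j+i)\le x(S)$ gives $x(W)\le x(S-i+j)$. Thus $g_i=x_i-m_i(x)$.

The alignment of [2] now carries over. Add $v_j$ to $x_j$ for $j\notin S$. For $i\in S$, add $m_i(x+v)-m_i(x)\in[-1,1]$ to $x_i$, or add nothing if $i$ has no exchange. This map preserves volume, the winner and all gaps. Apply Lemma 1 with $c=2k$ and sum over $S$. ∎

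### 5.3 Utilizing Gap Information

The gaps let an analyst check the selection without spending more budget. With probability at least $1-\delta$, we have $\|H\|_\infty\le t:=b\ln(n/\delta)$. On this event, $\gamma>2kt$ implies that $S$ is the true optimum. For a matroid, $g_i>2t$ implies that $i$ belongs to every true optimum, because symmetric exchange would improve any base omitting it.

## 6. The Limits of Free Gap Information

The upper bounds in this section come from counting the elements that occur in witnesses.

**Proposition 1.** *If $U=S\cup\bigcup_iW_i$ has at most $u$ elements for every generic $x$, then $\epsilon_{\rm all}(\mathcal F)\le2u/b$.*

*Proof.* Fix the winner and the list of witnesses. Let $T$ add $1$ to each coordinate in $U$, and $v_e$ to each other coordinate $e$. Every solution gains at most $k$, and solutions inside $U$ gain exactly $k$. So $T$ preserves the winner, the witnesses and the gaps. Apply Lemma 1 with $c=2u$ and sum over all winners and lists. ∎

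### 6.1 Arbitrary Constraints

**Theorem 3.** *Every family has $\epsilon_{\rm all}(\mathcal F)\le(k^2+3k)/b$. For each $k\ge4$, some family has $\epsilon_{\rm all}(\mathcal F)\ge(\sqrt k-2)^4/b$.*

*Proof.* List the distinct witnesses as $W^1,\dots,W^t$ in decreasing order of weight. Each omits an element of $S$ that all heavier solutions contain. The sets $\bigcup_{l\le j}(S\setminus W^l)$ therefore increase strictly with $j$, which gives
$$|W^j\setminus S|=|S\setminus W^j|\le k-(t-j).$$
Hence $|U|\le k+k(k+1)/2$, and Proposition 1 gives the upper bound.

For the lower bound, let $h=\lfloor\sqrt k\rfloor$, $S=\{1,\dots,k\}$ and $P_l=\{1,\dots,lh\}$. The family consists of $S$ and two more solutions for each pair $(l,j)$ with $1\le l<h$ and $lh<j<(l+1)h$:
$$\big(S\setminus(P_l\cup\{j\})\big)\cup B_j\qquad\text{and}\qquad(S\setminus P_l)\cup C_j.$$
Here $|B_j|=lh+1$ and $|C_j|=lh$, and all these sets are disjoint sets of new elements.

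Choose $z$ to be zero on $S$, with $z(B_j)=-j$ and $z(C_j)=-lh$. Each rival then loses to $S$ by an amount equal to the largest element of $S$ that it omits. Among rivals omitting $j$, all but the one containing $B_j$ lose by at least $(l+1)h>j$. So near $z$,
$$g_j=x(P_l)+x_j-x(B_j),\qquad g_{lh}\le x(P_l)-x(C_j),$$
and the inequality is an equality at $z$. It follows that
$$\sum_{(l,j)}(g_j-g_{lh})\ \ge\ \sum_{(l,j)}\big(x_j-x(B_j)+x(C_j)\big)=:\langle a,x\rangle,$$
again with equality at $z$. The summands on the right have disjoint supports. Thus $\|a\|_\infty=1$ and
$$\|a\|_1=(h-1)\sum_{l=1}^{h-1}(2lh+2)\ge h^2(h-1)^2\ge(\sqrt k-2)^4.$$
Apply Lemma 3. ∎

### 6.2 Two Matroids

**Definition 2.** Consider a digraph with at most $k$ vertices and positive arc lengths. Choose at most $k$ arc-disjoint paths, each the unique shortest path between its ends. Let $\Gamma(k)$ be the largest possible total number of arcs in these paths.

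The next two lemmas are proved in the Appendix. The second shows that dropping the disjointness requirement changes $\Gamma(k)$ by at most $k$. So $\Gamma(k)$ is, up to constants, the worst-case size of a distance preserver for $k$ pairs in a weighted digraph on $k$ vertices.

**Lemma 5** ([13])**.** *For $k\ge2$, we have $\max\{k,\lfloor(k/4)^{1/3}\rfloor^4\}\le\Gamma(k)\le\sqrt2\,k^{3/2}$.*

**Lemma 6.** *Let $1\le N\le k$. In a digraph with at most $k$ vertices and positive lengths, a union of at most $k$ unique shortest paths has at most $(k/N)^2(\Gamma(N)+N)$ arcs.*

**Theorem 4.** *Let $k\ge6$. Every 2-matroid family has $\epsilon_{\rm all}(\mathcal F)\le8\Gamma(k)/b$. The perfect matchings of $K_{k,k}$ have $\epsilon_{\rm all}(\mathcal F)\ge\Gamma(k)/(128b)$.*

*Proof of the upper bound.* Let $x$ be generic with winner $S$. Form the exchange digraph on the elements. For $i\in S$ and $j\notin S$, it has an arc $i\to j$ if $S-i+j$ is independent in the first matroid, and an arc $j\to i$ if $S-i+j$ is independent in the second. Give a cycle $C$ the length $x(C\cap S)-x(C\setminus S)$.

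We use the standard optimality criterion [19, §41.3]: for any weights, $S$ is a heaviest common independent $k$-set if and only if no cycle has negative length. By genericity, all cycles here have positive length.

If we lower $x_i$ by $t\ge0$, then $S$ remains heaviest exactly when $t\le g_i$. By the criterion, $g_i$ is therefore the length of a shortest cycle through $i$. When $g_i$ is finite, it also equals $x(S\setminus W_i)-x(W_i\setminus S)$. Genericity then implies that every shortest cycle through $i$ has vertex set $S\triangle W_i$.

Next form a digraph on $S$ alone, allowing loops. Include an arc $i\to i'$ whenever $i\to j\to i'$ for some $j$. Label it with the heaviest such $j$ and give it length $x_i-x_j$.

Every exchange cycle gives a cycle in the new digraph that is no longer. Conversely, a new cycle expands to a closed walk of the same length, which splits into exchange cycles of positive length. So all new cycles have positive length, and a shortest new cycle through $i$ expands to a single shortest exchange cycle through $i$. Its labels are exactly $W_i\setminus S$.

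Since all cycles are positive, vertex potentials make every arc length positive without changing cycle lengths. Perturb the lengths so that shortest paths are unique, by an amount small enough to preserve strict inequalities between cycle lengths. A shortest cycle through $i$ now consists of one arc followed by a unique shortest path back to $i$.

Choose one such cycle for each $i$ with finite gap. By Lemma 6 with $N=k$, these cycles use at most $k+(\Gamma(k)+k)$ arcs. Each arc has one label, so $|U|\le\Gamma(k)+3k\le4\Gamma(k)$. Apply Proposition 1. ∎

*Proof of the lower bound.* Let $N=\lfloor k/3\rfloor$. Since $k\le4N$, Lemmas 5 and 6 give $\Gamma(k)\le32\,\Gamma(N)$. It suffices to show $b\,\epsilon_{\rm all}\ge\Gamma(N)/4$. If $\Gamma(N)<4N$, this follows from Example 1.

Otherwise, let $\ell=\lfloor\Gamma(N)/(4N)\rfloor\ge1$. Take an extremal digraph for $\Gamma(N)$ and cut its paths into pieces of exactly $\ell$ arcs, discarding remainders. There are at least $\Gamma(N)/\ell-N\ge3N$ pieces. Keep $2N$ of them, $\pi_1,\dots,\pi_{2N}$. They are arc-disjoint unique shortest paths.

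Let $K$ exceed the total length of all arcs. For each $j$, add a vertex $t_j$, an arc from $t_j$ to the start of $\pi_j$, and an arc from the end of $\pi_j$ to $t_j$. Give both arcs length $K$. Add further vertices until there are $k$, and give every missing arc length $4K$.

Identify the edges of $K_{k,k}$ with ordered pairs of vertices, so that perfect matchings are permutations. Put $z_{uu}=0$, and for $u\ne w$ let $z_{uw}$ be minus the length of $u\to w$. The identity is the unique winner. Any other permutation loses by the total length of its nontrivial cycles.

The cycle formed by $t_j$ and $\pi_j$ has length less than $3K$. Any other cycle through $t_j$ uses an arc of length $4K$, visits another $t_{j'}$, or replaces $\pi_j$ by a longer path. So this cycle gives the unique witness of the element $(t_j,t_j)$.

Let $Z$ consist of the elements $(u,u)$ for the at most $N$ original vertices. Each set $D_j$ of Corollary 1 consists of $(t_j,t_j)$ and the $\ell+2$ arcs of the $j$th cycle. These sets are disjoint, so
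$$b\,\epsilon_{\rm all}\ge(2N-N)(\ell+3)\ge\Gamma(N)/4.\qquad∎$$

### 6.3 Three Matroids

**Theorem 5.** *For all sufficiently large $k$, there is a family defined by three partition matroids with*
$$\epsilon_{\rm all}(\mathcal F)\ge k^2\,2^{-O(\sqrt{\log k})}/b.$$

We need many large witnesses that barely overlap. We obtain them from a dense graph whose edges split into induced matchings. A matching is *induced* if the graph has no other edge between the vertices it covers. A small circuit, encoded in the constraints, forces the $j$th witness to contain the $j$th matching.

**Lemma 7.** *Let $r\ge1$ and $m=2^r$. There is a bipartite graph with $m^{r+3}$ vertices on each side and at least $m^{2r+4}/r$ edges, with these properties:*

1. *Its edges are partitioned into possibly empty induced matchings $M_j$, indexed by $j\in\{0,1\}^{r(r+7)}$, each of size at most $m^r$.*
2. *For each vertex $u$, a Boolean circuit of size $r^{O(1)}$ decides from $j$ whether $M_j$ covers $u$.*

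The proof is in the Appendix.

*Proof of Theorem 5.* Take the largest $r$ with $2m^{r+7}\le k$, and the graph of Lemma 7.

**The circuit.** Split each index $j$ into two equal halves. Create one *row* input for each possible first half and one *column* input for each possible second half. We present $j$ by setting its row and column to 1 and all other inputs to 0.

The circuit has one output for each vertex. The output of a left vertex $u$ is 1 if and only if $M_j$ covers $u$. The output of a right vertex $w$ is 1 if and only if $M_j$ does not cover $w$.

Each bit of $j$ is an OR of inputs, and so is its negation. By De Morgan's laws, the outputs can be computed with $r^{O(1)}m^{r+3}$ AND and OR gates, each with at most two incoming and two outgoing wires. We arrange that each input feeds one gate. Finally, we subdivide every wire, including inputs and outputs, by a one-input OR gate.

**The family.** The elements are partitioned into groups, and each element *uses* at most two wires. A solution chooses one element from each group, with no wire used twice.

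| Group | Elements | Wires used |
|---|---|---|
| Index $j$ | off | none |
| | on | the row and column of $j$ |
| OR gate | off | all its incoming wires |
| | on | all its outgoing wires |
| AND gate | off$_1$, off$_2$ | its first or second incoming wire, respectively |
| | on | all its outgoing wires |
| Left vertex $u$ | idle | the output of $u$ |
| | each edge $uw$ | the output of $w$ |

For large $r$ there are at most $2m^{r+7}$ groups. Add singleton groups that use no wires until there are exactly $k$.

Color row wires red and column wires blue. Because of the subdivision, the other pairs of wires used by a single element are disjoint from each other and from the inputs. We can therefore color all wires so that each element uses at most one of each color. The groups, the red wires and the blue wires then define three partition matroids. Their common independent $k$-sets are exactly the solutions.

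**The witnesses.** Let $S$ choose off, off$_1$ or idle in each group, together with the singletons. It is a solution. Put $K=k+1$. Give weight $0$ to the elements of $S$, weight $-1$ to the other gate elements, weight $-K$ to edges, and weight $-K^2$ to the "on" elements of indices. Then $S$ is the unique winner.

Consider any solution in which index $j$ is on. By induction along the circuit, every gate with value 1 on input $j$ is on, since each of its off elements needs a wire that is already used. So a left vertex covered by $M_j$ cannot be idle. It must choose an edge, and the other end must also be covered by $M_j$. Since $M_j$ is induced, the solution contains all of $M_j$.

There is also a solution in which only index $j$ is on and only the edges of $M_j$ are chosen. Turn on the gates with value 1. At every other gate, choose an off element that uses only wires with value 0. Let the uncovered left vertices be idle. This solution has weight greater than $-K^2-K(|M_j|+1)$.

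It follows that every heaviest solution with index $j$ on has no other index on, and its edge set is exactly $M_j$. A small generic perturbation of the weights makes these witnesses unique.

**The cost.** Apply Corollary 1 to the "off" elements of the indices. Let $Z$ consist of all gate elements and idle elements. Then $D_j$ consists of $M_j$ and the two elements of index $j$, so the sets $D_j$ are disjoint. For large $r$,
$$b\,\epsilon_{\rm all}\ \ge\ \frac{m^{2r+4}}r-r^{O(1)}m^{r+3}(m^r+2)\ \ge\ \frac{m^{2r+4}}{2r}.$$
Our choice of $r$ gives $k<2^{9r+9}m^r$ and $r\le\sqrt{\log_2k}$, which completes the proof. ∎

## 7. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* For $0<\theta<1$, we have $\mathbb E\,e^{\theta\|H\|_1/b}=(1-\theta)^{-n}$. Let $\epsilon$ be the cost of $M$. Applying Definition 1 $s$ times and then Markov's inequality gives
$$p_0\le e^{\epsilon s}\,\mathbb P(\|H\|_1\ge\kappa s-C)\le(1-\theta)^{-n}\,e^{\epsilon s-\theta(\kappa s-C)/b}.$$
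Letting $s\to\infty$ shows that $\epsilon\ge\theta\kappa/b$. Now let $\theta\to1$. ∎

*Proof of Lemma 3.* Choose $\rho>0$ so that $S$ is the unique winner at $z+y$, and the assumed inequality holds, whenever $\|y\|_\infty\le\rho$. Put $\kappa=\|a\|_1$, $v=\operatorname{sign}(a)$ and $C=2k\|\lambda\|_1$.

Given $s$, let $q=Lz$ with $L=s(1+\kappa)/\rho$. Gaps scale linearly with the weights. So whenever $\|y\|_\infty\le s(1+\kappa)$, the winner at $q+y$ is $S$ and
$$G(q+y)\ge G(q)+\langle a,y\rangle.$$

Let $E$ be the event that the winner is $S$ and the released gaps satisfy $\sum_i\lambda_ig_i\le G(q)+C$. On input $q$, noise with $\|H\|_\infty\le1$ changes each gap by at most $2k$. So $E$ has probability at least $p_0=\mathbb P(\|H\|_\infty\le1)$, which does not depend on $s$.

On input $q+sv$, suppose that $\|H\|_1<\kappa s-C$. Then $y=sv+H$ satisfies $\|y\|_\infty\le s(1+\kappa)$, and
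$$G(q+y)\ge G(q)+\kappa s-\|H\|_1>G(q)+C.$$
Thus $E$ does not occur, and Lemma 2 applies. ∎

Rounding the gaps to a fixed grid changes only the additive constants in this proof. The lower bounds of Section 6 therefore hold however coarse that grid is.

## 8. Conclusions and Future Work

The free gap of Noisy Max extends to every constraint on the selected $k$-set. The $k$ free gaps of Noisy Top-K extend to one matroid, but they are polynomially more expensive than the selection for two matroids. For three matroids, their cost nearly reaches the overall maximum of $(1+o(1))k^2/b$.

We have not determined the exponent for two matroids. By Theorem 4, doing so is equivalent to determining the growth of $\Gamma$, for which Lemma 5 gives the best bounds we know of. We also leave open whether a fixed number of matroids can reach cost $\Omega(k^2)/b$, and what the corresponding costs are under approximate differential privacy.

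## Appendix A. Proofs

### A.1 Proof of Lemma 5

Two arc-disjoint unique shortest paths cannot visit the same two vertices in the same order. If the paths have $L_1,L_2,\dots$ arcs, it follows that $\sum_j\binom{L_j+1}{2}\le k(k-1)$. The Cauchy–Schwarz inequality gives $\sum_jL_j\le\sqrt2\,k^{3/2}$.

The single arcs of a directed $k$-cycle show that $\Gamma(k)\ge k$.

For the other bound, suppose $h=\lfloor(k/4)^{1/3}\rfloor\ge1$. Take the grid $\{0,\dots,h\}\times\{0,\dots,2h^2-1\}$, which has at most $4h^3\le k$ points. For integers $0\le\sigma<h$ and $0\le\tau<h^2$, include the path through the points $(t,\sigma t+\tau)$ for $t=0,\dots,h$. Use Euclidean lengths. These $h^3$ paths are arc-disjoint and have $h$ arcs each. Each is the only straight route between its ends, so it is the unique shortest path. ∎

### A.2 Proof of Lemma 6

Add isolated vertices and empty paths so that there are exactly $k$ of each. Suppose the union has $e$ arcs. Assign each arc to one path containing it, called its *owner*.

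Choose $N$ vertices and $N$ paths, independently and uniformly at random. Keep an arc if both its tail and its owner were chosen. Some choice keeps at least $(N/k)^2e$ arcs. Fix this choice.

We build a new digraph on the chosen vertices. For a chosen path $\pi$, let $u_1,\dots,u_t$ be the tails of the kept arcs it owns, in order. Create the path $u_1\to\cdots\to u_t$, giving each new arc the original distance between its ends. Label $u_s\to u_{s+1}$ with the arc of $\pi$ that leaves $u_s$. Different new arcs receive different labels.

Each new arc expands to the unique shortest path between its ends in the original digraph, and this expansion begins with its label. So no two new arcs have the same tail and head, and the new paths are arc-disjoint.

A shortest path from $u_1$ to $u_t$ in the new digraph must expand to the corresponding part of $\pi$. Its first arc therefore has the same label as $u_1\to u_2$, and so it is that arc. By induction, the whole path is $u_1\to\cdots\to u_t$.

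The new paths thus satisfy Definition 2 with $N$ in place of $k$. Each has at most one arc fewer than the number of kept arcs owned by its original path. Hence $\Gamma(N)\ge(N/k)^2e-N$. ∎

### A.3 Proof of Lemma 7

For $y,y'\in\{0,\dots,m-1\}^r$, the quantity $\|y-y'\|_2^2$ takes at most $rm^2$ values. Let $R$ be the most frequent one.

On each side of the graph, take as vertices all pairs $(y,c)$ with $c\in\{0,\dots,m^3-1\}$. Join $(y,c)$ on the left to $(y',c')$ on the right when $\|y-y'\|_2^2=R$. This gives at least $m^6\cdot m^{2r}/(rm^2)=m^{2r+4}/r$ edges.

Give such an edge the index $j=(y+y',c,c')$, written with $r(r+1)+6r=r(r+7)$ bits. Within one index, each of $y$ and $y'$ determines the other. So $M_j$ is a matching with at most $m^r$ edges.

If $(y_1,y_1')$ and $(y_2,y_2')$ come from distinct edges of $M_j$, then
$$y_1-y_2'=\tfrac12\big((y_1-y_1')+(y_2-y_2')\big).$$
This is the midpoint of two distinct points of squared norm $R$, so its squared norm is less than $R$. Hence $M_j$ is induced.

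Finally, the matching with index $(s,c,c')$ covers the left vertex $(y,c_0)$ exactly when $c_0=c$, $s-y\in\{0,\dots,m-1\}^r$ and $\|2y-s\|_2^2=R$. The condition for right vertices is symmetric. Both can be checked by circuits of size $r^{O(1)}$. ∎
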